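# On genericity and condition numbers of the total least squares problem with linear equality constraint under arbitrary row weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the real total least squares problem with linear equality constraint (TLSE) when the rows of the data carry arbitrary positive weights. A basic solution solves a nonsingular square subsystem containing the constraints, and two basic solutions are adjacent if their subsystems differ in one equation. For any number of right-hand sides, the Golub–Van Loan genericity ratio stays uniformly below one if and only if all square subsystems containing the constraints are consistent and all adjacent basic solutions satisfy an acute angle condition. Its supremum then has a closed form. For one right-hand side, the weighted TLSE solutions then form exactly the same set as the weighted least squares solutions, and we obtain an analogue of the Dikin–Stewart–Todd boundedness theorem together with its converse. Suppose in addition that these subsystems are nonsingular and that the constraints are not perturbed. Then the worst normwise condition number over all weights agrees, within absolute constants, with an explicit maximum over basic solutions and adjacent pairs. It also agrees with the reciprocal of the distance to the nearest data that some weighting makes ill-posed.

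## 1 Introduction

Observations in a data fitting problem are seldom equally reliable, and the total least squares (TLS) model of Golub and Van Loan [10] accordingly includes diagonal weights. Dowling et al. [7] added linear equality constraints to the model. With row weights and $\ell$ right-hand sides, the TLSE problem reads

$$
\min_{E,F,X}\|W^{1/2}[E\ \ F]\|_F\quad\text{subject to}\quad (A+E)X=B+F,\quad CX=D, \tag{1.1}
$$

where $A\in\mathbb R^{q\times n}$, $B\in\mathbb R^{q\times \ell}$, $C\in\mathbb R^{p\times n}$, $D\in\mathbb R^{p\times \ell}$ and $W=\operatorname{diag}(w)$ with $w>0$. Throughout, $0\le p<n$, $C$ has full row rank, $[C;A]$ has full column rank, and $q>k:=n-p$.

For least squares (LS), the dependence on the weights is well understood. Dikin [6], Stewart [16] and Todd [17] proved that weighted LS solutions are bounded independently of $w$. These solutions are convex combinations of the solutions of square subsystems [3], and Gilstein and Leamer [9] described the set that they form. Wei and De Pierro [18] used bounds uniform in the weights to study perturbations of weighted and constrained LS problems.

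Condition numbers of TLS have been studied for fixed weights, see for instance [1, 11]. Liu and Jia [13] obtained those of TLSE by letting the common weight of one block of rows tend to infinity, with the help of Stewart's expansion of a scaled SVD [15]. Liu, Jia and Wei [14] extended this limit technique to several right-hand sides. These results follow a single ray in the space of weights and assume that the limiting problem is generic. We know of no TLS counterpart of the uniform LS theory. The obstacle is that a change of weights can make two singular values collide or send the solution to infinity.

We show that the behaviour under all weights is decided by the smallest limiting problems, in which all but two rows have become constraints or have been dropped. The results are as follows.

1. For any $\ell$, Theorem 3.4 characterizes genericity uniform in $w$ and, when it holds, gives the exact worst genericity ratio. Theorem 3.5 treats weights confined to intervals.
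2. For $\ell=1$, Theorem 4.2 characterizes boundedness over all weights. Under uniform genericity, Theorem 4.1 identifies the set of all solutions.
3. For $\ell=1$, uniformly generic data, nonsingular square subsystems and exact constraints, Theorem 5.3 determines the worst condition number within absolute constants. It also gives a finite perturbation bound valid for all weights at once.

Several ideas come from earlier work. Applying Perron's theorem to compound matrices is the method of Gantmacher and Krein [8]. Used directly, it would require a sign condition on all pairs of subsystems, which is not necessary (Example 6.1). Our reduction to low-dimensional faces is in the spirit of the edge theorem [2]. The simplices of Section 4 are known for LS [9, 19], and they resemble those obtained in errors-in-variables regression when column variances are unknown [12]. Comparing a condition number with a distance to ill-posedness follows Demmel [5]. Rank-one perturbations like those in Section 5 are standard in backward error analysis, cf. [4].

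Section 2 collects preliminaries. Sections 3, 4 and 5 treat genericity, the solution set and condition numbers. Examples are given in Section 6 and concluding remarks in Section 7.

We write $\|\cdot\|$ for the Euclidean vector or matrix norm, $M^\dagger$ for the Moore–Penrose inverse, and $M_J$ for the rows of $M$ indexed by $J$. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in nonincreasing order. For $\ell=1$ we write $b,d,x$ for $B,D,X$.

## 2 Preliminaries

Let $Q_2$ and $\widetilde Q_2$ be orthonormal bases of the null spaces of $C$ and $[C\ \ D]$. Denote the second null space by $\mathcal N$, and identify its vectors with their coordinates in $\widetilde Q_2$. It has dimension $k+\ell$ and contains the $k$-dimensional subspace $\mathcal N_0=\{[y;0]:Cy=0\}$. Set

$$
M=[A\ \ B]\widetilde Q_2=[a_1,\dots,a_q]^T,\qquad H(w)=M^TWM=\sum_i w_ia_ia_i^T .
$$

If $CX=D$, then the columns of $\Xi=[X;-I_\ell]$ lie in $\mathcal N$, and $M\Xi=AX-B$. Define

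$$
\lambda(w)=\lambda_{k+1}(H(w)),\qquad \bar\lambda(w)=\min_{y\in\mathcal N_0,\ \|y\|=1}y^TH(w)y\ \le\ \lambda_k(H(w)).
$$

The Golub–Van Loan genericity ratio and its supremum are

$$
\delta(w)=\sqrt{\frac{\lambda(w)}{\bar\lambda(w)}}=\frac{\sigma_{k+1}(W^{1/2}M)}{\sigma_k(W^{1/2}AQ_2)},\qquad \delta_*=\sup_{w>0}\delta(w).
$$

By continuity, $\delta(w)\le\delta_*$ also holds for $w\ge0$ with $\bar\lambda(w)>0$.

If $\delta(w)<1$, the invariant subspace of the $\ell$ smallest eigenvalues of $H(w)$ is unique and meets $\mathcal N_0$ trivially. Problem (1.1) then has a unique solution $X(w)$, and the corresponding $\Xi$ spans this subspace [14, Theorem 2.1].

For $\ell=1$, let $e$ be the projection of $-e_{n+1}$ onto $\mathcal N$, so that $\mathcal N_0=e^\perp$. The problem is to minimize the Rayleigh quotient of $H(w)$ over the vectors $\xi=[x;-1]$, that is, over $\xi\in\mathcal N$ with $e^T\xi=1$. It is uniquely solvable exactly when the smallest eigenvalue is simple and its eigenvector is not orthogonal to $e$. This is equivalent to $\lambda(w)<\bar\lambda(w)$.

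A $k$-subset $J\subset\{1,\dots,q\}$ is a *basis* if $[C;A_J]$ is nonsingular. Its *basic solution* $X_J$ solves $CX=D$, $A_JX=B_J$, and $\Xi_J=[X_J;-I]$ spans the null space of $M_J$. Two bases are *adjacent*, written $J\sim K$, if $|J\cap K|=k-1$. We shall use two conditions.

> **(C)** For every $k$-subset $J$, the system $CX=D$, $A_JX=B_J$ is consistent.
>
> **(A)** For all $J\sim K$, the matrix $I+X_J^TX_K$ has positive definite symmetric part.

For $\ell=1$, condition (A) says that $\xi_J=[x_J;-1]$ and $\xi_K=[x_K;-1]$ form an acute angle.

Let $X^{\rm LS}(w)$ minimize $\|W^{1/2}(AX-B)\|_F$ subject to $CX=D$. After elimination of the constraints, [3] shows that $X^{\rm LS}(w)c$ is a convex combination of the vectors $X_Jc$, for every $c\in\mathbb R^\ell$.

The first lemma is the form of the limit technique that we need. It holds for arbitrary vectors $a_i$.

**Lemma 2.1.** *Let nonnegative weights $w^\nu$ converge to $w^*\in[0,\infty]^q$. Let $\mathcal U$ be the span of the $a_i$ with $w_i^*=\infty$, and $r=\dim\mathcal U$. Let $H^*$ be the compression of $\sum_{w_i^*<\infty}w_i^*a_ia_i^T$ to $\mathcal U^\perp$. Then $\lambda_j(H(w^\nu))\to\infty$ for $j\le r$, and $\lambda_{r+j}(H(w^\nu))\to\lambda_j(H^*)$.*

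*Proof.* Partition $I+H(w^\nu)$ according to $\mathcal U\oplus\mathcal U^\perp$. The smallest eigenvalue of the first diagonal block tends to infinity, the off-diagonal blocks are bounded, and the last block tends to $I+H^*$. Hence the inverse tends to $0\oplus(I+H^*)^{-1}$. ∎

**Lemma 2.2.** *(a) Condition (C) holds if and only if every $k$-subset $J$ with $\operatorname{rank}M_J=k$ is a basis.*

*(b) There are numbers $m_J\ne0$ such that, for all bases $J,K$ and all positive definite $G$,*

$$
\det(M_JG^{-1}M_K^T)\,\det G=m_Jm_K\det(\Xi_J^TG\,\Xi_K).
$$

*Proof.* (a) The subsystem $J$ is consistent exactly when $\ker M_J+\mathcal N_0=\mathcal N$. If $\operatorname{rank}M_J=k$, this sum is direct, so $J$ is a basis. If the subsystem is inconsistent, the row space of $M_J$ contains a nonzero vector orthogonal to $\mathcal N_0$. Extend a maximal independent set of its rows to $k$ independent rows of $M$. These do not form a basis.

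(b) The matrix $U_J=[M_J^\dagger\ \ \Xi_J]$ is nonsingular, and $M_J$ consists of the first $k$ rows of $U_J^{-1}$. Thus $M_JG^{-1}M_K^T$ is the leading block of $(U_K^TGU_J)^{-1}$. Jacobi's identity for complementary minors gives the formula with $m_J=1/\det U_J$. ∎

Suppose that $\ell=1$ and (C) holds. A $(k+1)$-subset $S$ is *regular* if $M_S$ is nonsingular. Each $S\setminus\{l\}$ is then a basis, and we abbreviate $\xi_l=\xi_{S\setminus\{l\}}$. The columns of $M_S^{-1}$ are $\xi_l/(a_l^T\xi_l)$. Consequently, for weights with support $S$,

$$
H(w)^{-1}=\sum_{l\in S}\theta_l\,\xi_l\xi_l^T,\qquad \theta_l=\frac1{w_l(a_l^T\xi_l)^2}, \tag{2.1}
$$

and the $\theta_l$ can take any positive values. If $J\sim K$ and $x_J\neq x_K$, then $J\cup K$ is regular.

## 3 Genericity under arbitrary weights

Given a symmetric matrix $G$, call $w\ge0$ a *crossing* for $G$ if

$$
\lambda_k(H(w)-G)=\lambda_{k+1}(H(w)-G)=0 .
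$$

A *box* is a product of $q$ compact intervals in $[0,\infty)$. A coordinate of a point in the box is *free* if it lies in the interior of its interval. The next lemma again holds for arbitrary vectors $a_i$.

**Lemma 3.1.** *If a box contains a crossing for $G$, it contains one with at most three free coordinates.*

*Proof.* Put $Y(u)=H(u)-G$. Choose a crossing $w$ with the fewest free coordinates, and suppose that it has at least four. Let $\Phi$ be the closed face containing $w$ in its relative interior. By minimality, the relative boundary of $\Phi$ contains no crossing.

At every crossing $u\in\Phi$, the nullity of $Y(u)$ is exactly two. Indeed, if $\lambda_{k-1}(Y(u))=0$, raise a free coordinate to its upper endpoint. Interlacing for a rank-one update keeps $\lambda_k=\lambda_{k+1}=0$, which is a contradiction. If $\lambda_{k+2}(Y(u))=0$, lower a free coordinate instead. It follows that the crossings in $\Phi$ form an open and closed subset of

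$$
\Sigma=\{u\in\Phi:\dim\ker Y(u)\ge2\}.
$$

We obtain a contradiction by joining $w$ to the relative boundary of $\Phi$ within $\Sigma$.

Let $Y=Y(w)$, let the two columns of $V$ span $\ker Y$, and set $\zeta_i=V^Ta_i\in\mathbb R^2$. If $\zeta_i=0$ for a free index $i$, varying $w_i$ gives the required path. Otherwise there is a set $U$ of free indices consisting either of two indices with parallel $\zeta_i$, or of four indices with pairwise independent $\zeta_i$. In both cases $|U|=2r$, where $r=\operatorname{rank}(M_UV)$. Define

$$
\mathcal F=\{f\in\mathbb R^U:V^TM_U^Tf=0\},\qquad N=M_UY^\dagger M_U^T ,
$$

so that $\dim\mathcal F=r$. Suppose that a nonsingular matrix $\Lambda=\operatorname{diag}(\gamma_i)_{i\in U}$ satisfies

$$
f^T(\Lambda+N)f'=0\qquad\text{for all }f,f'\in\mathcal F. \tag{3.1}
$$

Then $(\Lambda+N)\mathcal F\subset\mathcal F^\perp=\operatorname{range}(M_UV)$. The pairs $(f,y)\in\mathcal F\times\mathbb R^2$ with $(\Lambda+N)f=M_UVy$ therefore form a space of dimension $r+(2-r)=2$. For such a pair, the vector $z=Vy-Y^\dagger M_U^Tf$ satisfies

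$$
M_Uz=\Lambda f,\qquad Yz=-M_U^Tf .
$$

Hence $(Y+M_U^T\Lambda^{-1}M_U)z=0$, and $z=0$ forces $f=0$ and $y=0$. Adding $1/\gamma_i$ to $w_i$ for $i\in U$ thus preserves nullity at least two.

Let $\phi_i^T$ be the rows of a basis matrix of $\mathcal F$. Condition (3.1) prescribes the symmetric $r\times r$ matrix $\sum_{i\in U}\gamma_i\phi_i\phi_i^T$. If $r=1$, both $\phi_i$ are nonzero. If $r=2$, no nonzero vector of $\mathcal F$ has two zero entries. The $\phi_i$ are then pairwise independent, and any three of the $\phi_i\phi_i^T$ form a basis of the symmetric $2\times2$ matrices.

In either case, the solutions of (3.1) form a line $\gamma^0+\mathbb Rg$ with all $g_i\ne0$. Taking $\gamma=\gamma^0+g/\theta$ gives the path

$$
u_i(\theta)=w_i+\frac{\theta}{g_i+\theta\gamma_i^0}\quad(i\in U),\qquad u_i(\theta)=w_i\quad(i\notin U).
$$

It starts at $w$, and each moving coordinate either has a pole or is linear and nonconstant. In one direction of $\theta$, the path therefore reaches the relative boundary of $\Phi$ before any pole. Until then it lies in $\Sigma$. ∎

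**Lemma 3.2.** *Assume (C). If $G$ is positive definite and $\det(\Xi_J^TG\,\Xi_K)>0$ for all $J\sim K$, then there is no crossing for $G$.*

*Proof.* Suppose that there is one. Put $\widehat M=MG^{-1/2}$, with rows $\hat a_i^T$, and $\widehat H(w)=\widehat M^TW\widehat M$. By the law of inertia, crossings are characterized by $\lambda_k(\widehat H)=\lambda_{k+1}(\widehat H)=1$.

Apply Lemma 3.1 to the boxes $[0,\nu]^q$ and let $\nu\to\infty$. A subsequence of the resulting crossings converges to some $w^*\in[0,\infty]^q$ for which $\mathcal I=\{i:0<w_i^*<\infty\}$ has at most three elements.

Let $T$ index a maximal independent subset of the $\hat a_i$ with $w_i^*=\infty$. For $i\in\mathcal I$, let $p_i$ be the projection of $\hat a_i$ onto the orthogonal complement of these vectors. By Lemma 2.1, $s=k-|T|\ge1$, and the Gram matrix

$$
\Gamma=\Big(\sqrt{w_i^*w_j^*}\;p_i^Tp_j\Big)_{i,j\in\mathcal I}
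$$

satisfies $\lambda_s(\Gamma)=\lambda_{s+1}(\Gamma)=1$. The largest eigenvalue of its $s$th compound matrix is therefore positive and multiple.

By the Schur complement formula, the $(U,U')$ entry of this compound is a positive multiple of $\det(\widehat M_{T\cup U}\widehat M_{T\cup U'}^T)$, with the rows of $T$ listed first. By Lemma 2.2(a), row $U$ vanishes unless $T\cup U$ is a basis. Since $|\mathcal I|\le3$, any two distinct $s$-subsets of $\mathcal I$ differ in one element, so the bases that occur are pairwise adjacent. Lemma 2.2(b) now shows that the nonzero rows and columns form an entrywise positive matrix, after a similarity by a diagonal matrix of signs. Its largest eigenvalue is simple by Perron's theorem, a contradiction. ∎

The next lemma turns a given genericity ratio into an exact crossing.

**Lemma 3.3.** *Let $0<\delta(w)<1$, $\lambda=\lambda(w)$ and $\bar\lambda=\bar\lambda(w)$. Then $w$ is a crossing for a matrix $G$ satisfying*

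$$
G\succeq\lambda I,\qquad z^TGz\le\bar\lambda\|z\|^2\quad(z\in\mathcal N_0). \tag{3.2}
$$

*Proof.* The matrix $Y=H(w)-\lambda I$ is singular and has exactly $k$ positive eigenvalues. Let the unit vector $y\in\mathcal N_0$ attain $\bar\lambda$, and set

$$
G=\lambda I+\frac{Yyy^TY}{y^TYy}.
$$

The matrix $H(w)-G$ annihilates $y$, and its quadratic form agrees with that of $Y$ on the complementary subspace $\{z:y^TYz=0\}$. It therefore has $k-1$ positive eigenvalues and nullity at least two, so $w$ is a crossing. For $z\in\mathcal N_0$ we have $y^TYz=(\bar\lambda-\lambda)y^Tz$, which gives (3.2). ∎

For adjacent bases define

$$
\delta_{JK}=\max_{c\ne0}\frac{\|(\Xi_J-\Xi_K)c\|}{\|(\Xi_J+\Xi_K)c\|},\qquad \delta_0=\max_{J\sim K}\delta_{JK},
$$

with $\delta_0=0$ if there is no adjacent pair. Condition (A) is equivalent to $\delta_0<1$. For $\ell=1$,

$$
\delta_{JK}=\frac{\|x_J-x_K\|}{\sqrt{4+\|x_J+x_K\|^2}} .
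$$

**Theorem 3.4.** *We have $\delta_*<1$ if and only if (C) and (A) hold. In that case*

$$
\sup_{w>0}\frac{\sigma_{k+1}(W^{1/2}[A\ \ B]\widetilde Q_2)}{\sigma_k(W^{1/2}AQ_2)}=\max_{J\sim K}\delta_{JK},
$$

*and, for every $w>0$, the unique solution of (1.1) satisfies*

$$
\sqrt{1+\|X(w)\|^2}\le\frac{1}{1-\delta_0}\max_J\sqrt{1+\|X_J\|^2}. \tag{3.3}
$$

*Proof.* Suppose that (C) fails. By Lemma 2.2(a), there are $k$ independent rows $M_J$ and a unit vector $y\in\mathcal N_0$ with $M_Jy=0$. Give these rows weight $\nu$ and all others weight one. Then $0<\bar\lambda\le\|My\|^2$, while Lemma 2.1 gives $\lim_{\nu\to\infty}\lambda\ge\|My\|^2$. Hence $\delta_*\ge1$.

Assume (C) from now on. We first show that $\delta_*\ge\min\{1,\delta_0\}$. Let $J=T\cup\{i\}$ and $K=T\cup\{j\}$ be adjacent, and choose $c$ such that $\xi=\Xi_Jc$ and $\xi'=\Xi_Kc$ are distinct. These vectors are independent, and $a_i^T\xi'$ and $a_j^T\xi$ are nonzero. Put

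$$
\theta=\|\xi\|^2+|\xi^T\xi'|,\qquad \theta'=\|\xi'\|^2+|\xi^T\xi'| .
$$

Take weight $\nu$ on $T$, $w_i=\theta'/(a_i^T\xi')^2$, $w_j=\theta/(a_j^T\xi)^2$, and weight zero elsewhere. For $z=\alpha\xi+\beta\xi'$,

$$
z^THz=\theta\alpha^2+\theta'\beta^2\ge\|z\|^2 .
$$

Lemma 2.1 yields $\lim_{\nu\to\infty}\lambda\ge1$. Since $\xi-\xi'\in\mathcal N_0$, we also have $\bar\lambda\le(\theta+\theta')/\|\xi-\xi'\|^2$. Finally, $\theta+\theta'=\max_\pm\|\xi\pm\xi'\|^2$. Thus $\delta_*\ge\min\{1,\|\xi-\xi'\|/\|\xi+\xi'\|\}$, as required.

Now let $\delta_0<1$, and suppose that $\delta_0<\delta(w)<1$ for some $w$. Take $G$ from Lemma 3.3. For $J\sim K$ and $c\neq0$, (3.2) gives

$$
4c^T\Xi_J^TG\,\Xi_Kc\ \ge\ \lambda\|(\Xi_J+\Xi_K)c\|^2-\bar\lambda\|(\Xi_J-\Xi_K)c\|^2>0 .
$$

A real matrix with positive definite symmetric part has positive determinant, so this contradicts Lemma 3.2. The continuous function $\delta$ therefore omits the interval $(\delta_0,1)$ on the connected set $w>0$. It tends to zero as $w$ approaches the indicator vector of a basis. Hence $\delta_*\le\delta_0$.

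For (3.3), let $\xi=[X(w);-I]c$ and $\xi^0=[X^{\rm LS}(w);-I]c$. Then $\xi-\xi^0\in\mathcal N_0$ and $H\xi^0\perp\mathcal N_0$, so

$$
\bar\lambda\|\xi-\xi^0\|^2\le(\xi-\xi^0)^TH(\xi-\xi^0)\le\xi^TH\xi\le\lambda\|\xi\|^2 .
$$

It follows that $(1-\delta_0)\|\xi\|\le\|\xi^0\|\le\max_J\|\Xi_Jc\|$. ∎

When the weights are confined to intervals, a similar reduction holds without (C) or (A).

**Theorem 3.5.** *On a box of positive weights, the maximum of $\min\{1,\delta(w)\}$ is attained at a point with at most three free coordinates.*

*Proof.* Let $0<\delta(w)<1$. Apply Lemmas 3.3 and 3.1 to obtain a crossing $w'$ for $G$ with at most three free coordinates. Weyl's inequality and (3.2) give $\lambda(w')\ge\lambda(w)$. The matrix $H(w')-G$ has fewer than $k$ positive eigenvalues, so it is not positive definite on $\mathcal N_0$. Hence $\bar\lambda(w')\le\bar\lambda(w)$ and $\delta(w')\ge\delta(w)$.

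If $\min\{1,\delta\}$ is constant on the box, any vertex attains its maximum. Otherwise, by connectedness, the maximum is a limit of values in $(0,1)$. The assertion follows because the points with at most three free coordinates form a compact set. ∎

## 4 The set of weighted TLSE solutions

From now on $\ell=1$. If $Cx=d$, $Ax=b$ is consistent, all weighted and basic solutions coincide. Otherwise $M$ has full column rank. For a regular set $S$, let $\Pi_S$ be the relative interior of the simplex with vertices $x_{S\setminus\{l\}}$, $l\in S$.

**Theorem 4.1.** *Assume (C) and (A), and let $Cx=d$, $Ax=b$ be inconsistent. Then*

$$
\{x(w):w>0\}=\{x^{\rm LS}(w):w>0\}=\bigcup_{S\ \rm regular}\Pi_S .
$$

*Proof.* Let $\xi=[x(w);-1]$, and scale $w$ so that $\lambda(w)=1$. Consider the convex set

$$
\mathcal P=\{u\ge0:H(u)\xi=\xi\}.
$$

By Theorem 3.4 and continuity, $\lambda_{k+1}(H(u))\le\delta_0^2\lambda_k(H(u))$ for all $u\ge0$. The subset of $\mathcal P$ on which $1$ is the smallest eigenvalue is therefore open as well as closed. It contains $w$, so it is all of $\mathcal P$.

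By Carathéodory's theorem for cones, some $u\in\mathcal P$ has at most $k+1$ nonzero entries. As $H(u)\succeq I$, its support is a regular set $S$. Write $\xi=\sum_{l\in S}\beta_l\xi_l$, where $\sum\beta_l=e^T\xi=1$. By (2.1), $\beta$ is an eigenvector for the spectral radius of the matrix $(\theta_l\,\xi_l^T\xi_m)_{l,m\in S}$. This matrix is positive by (A). Perron's theorem gives $\beta>0$, so $x(w)\in\Pi_S$.

Conversely, let $\xi=\sum\beta_l\xi_l$ with $\beta>0$ and $\sum\beta_l=1$. Choose weights $u$ supported on $S$ with $\theta_l=\beta_l/(\xi_l^T\xi)$. Then $H(u)\xi=\xi$, and Perron's theorem shows that $1$ is the simple smallest eigenvalue. The vectors $(a_l^T\xi)a_l$, $l\in S$, form a basis of $\mathcal N$. We can therefore give every other row a small positive weight and correct the weights in $S$ so as to preserve $H(u)\xi=\xi$. The eigenvalue $1$ remains the smallest, so $\xi$ represents a TLSE solution for positive weights.

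The LS solutions are characterized, after scaling $w$, by $H(w)\xi=e$. Carathéodory's theorem gives weights $u\ge0$ with $H(u)\xi=e$ whose support consists of independent rows. Since these rows span a space containing $e$, Lemma 2.2(a) shows that there are $k+1$ of them. Then (2.1) gives $\xi=\sum\theta_l\xi_l$ with $\theta>0$. For the converse, take $\theta=\beta$ and make the remaining weights positive as before. ∎

**Theorem 4.2.** *The following statements are equivalent.*

*(i) There is a constant $\gamma$ such that, for every $w>0$, problem (1.1) has a solution with $\|x\|\le\gamma$.*

*(ii) Condition (C) holds, and $1+x_J^Tx_K\ge0$ for all $J\sim K$.*

*When they hold, the least such constant is $\max_J\|x_J\|$. If (C) holds and $1+x_J^Tx_K<0$ for one adjacent pair, then (1.1) has no solution for some $w>0$.*

*Proof.* Assume (ii), and replace $(b,d)$ by $(\tau b,\tau d)$ with $0<\tau<1$. Condition (C) persists, and (A) holds because $1+\tau^2x_J^Tx_K\ge1-\tau^2$. By Theorem 4.1, the solution for a fixed $w$ lies in the convex hull of the points $\tau x_J$. Any limit point as $\tau\to1$ minimizes $\|W^{1/2}(Ax-b)\|^2/(1+\|x\|^2)$ subject to $Cx=d$. This proves (i) with $\gamma=\max_J\|x_J\|$. The constant is optimal, because the solution is unique and tends to $x_J$ as $w$ approaches the indicator vector of $J$.

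If (C) fails, some $M_J$ of rank $k$ has its null vector in $\mathcal N_0$. As $w$ approaches the indicator vector of $J$, the smallest eigenvalue of $H(w)$ is simple and its eigenvector tends to this null vector. Hence (i) fails.

Finally, assume (C) and $\xi_J^T\xi_K<0$ with $J\sim K$. For $0\le s\le1$, the matrix

$$
(1-s)\xi_J\xi_J^T+s\,\xi_K\xi_K^T
$$

has a simple largest eigenvalue. Its eigenvector can be chosen continuously as a nonnegative combination of $\xi_J$ and $-\xi_K$, so its inner product with $e$ changes sign. By (2.1), this path of matrices is a uniform limit of continuous paths $H(w(s))^{-1}$ with $w(s)>0$. On a sufficiently close path, simplicity and the sign change persist. At some $s$, the eigenvector of the simple smallest eigenvalue of $H(w(s))$ lies in $\mathcal N_0$, and there is no solution. ∎

**Remark 4.3.** These theorems show how far the LS theory extends. Assume (C) and scale $(b,d)$ by $\tau>0$. As $\tau\to0$, the rescaled solution $x(w)/\tau$ tends to $x^{\rm LS}(w)$. The set of rescaled solutions remains exactly the LS set as long as $\tau^2\max_{J\sim K}(-x_J^Tx_K)<1$. Once this product exceeds one, some weighting has no solution.

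## 5 Condition numbers under arbitrary weights

In this section $[C\ \ d]$ is exact, except in Remark 5.4. As in [13], the weights are not perturbed and perturbations are measured on the unweighted data.

For a uniquely solvable problem, let $\kappa(w)$ be the norm of the Fréchet derivative of $[A\ \ b]\mapsto x(w)$, using the Frobenius norm on the data. Let $\eta(w)$ be the Frobenius distance from $[A\ \ b]$ to the data for which (1.1), with weights $w$, is not uniquely solvable. Set

$$
\rho(w)=\sqrt{1+\|x(w)\|^2},\qquad \kappa_*=\sup_{w>0}\frac{\kappa(w)}{\rho(w)},\qquad \eta_*=\inf_{w>0}\eta(w).
$$

Only the induced perturbation of $M$ affects the solution, and every perturbation of $M$ is induced by one of the same norm. We therefore work with $M$.

Let $v$ be the unit eigenvector of the smallest eigenvalue $\lambda$ of $H=H(w)$, and put

$$
R=(H-\lambda I)^\dagger,\qquad \Psi=RM^TW,\qquad t=WMv .
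$$

Differentiating $Hv=\lambda v$ and $[x;-1]=v/(e^Tv)$ in a direction $\dot M$ gives

$$
\dot v=-\Psi\dot Mv-R\dot M^Tt,\qquad \frac{\|\dot x\|^2}{\rho^2}=\|\dot v\|^2+\Big(\frac{e^T\dot v}{e^Tv}\Big)^2 . \tag{5.1}
$$

**Lemma 5.1.** *If (1.1) is uniquely solvable for $w>0$, then $\kappa(w)\le5\rho(w)/\eta(w)$.*

*Proof.* Write $\eta=\eta(w)$. By continuity in the data, we may assume that $M$ has full column rank. We claim that

$$
\|\Psi\|\le\frac1\eta,\qquad \|t\|\|R\|\le\frac1\eta,\qquad \|t\|\|Re\|\le\frac{2|e^Tv|}\eta,\qquad \|\Psi^Te\|\le\frac{4|e^Tv|}\eta. \tag{5.2}
$$

All four bounds rest on a continuation argument. Consider a continuous path of pairs $(\Delta,\xi)$ through $(0,v)$, where $\|\Delta\|_F<\eta$ and $\xi$ is an eigenvector of $(M+\Delta)^TW(M+\Delta)$. The smallest eigenvalue is simple along the path. Hence $\xi$ belongs to it throughout, and $e^T\xi$ never vanishes.

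We use two families of pairs, both verified by substitution. For a unit vector $f$ and a real $\mu$ outside the spectrum of $H$, take

$$
\xi=(H-\mu I)^{-1}M^TWf,\qquad \Delta=-\frac{f\xi^T}{\|\xi\|^2},\qquad \|\Delta\|_F=\frac1{\|\xi\|}. \tag{5.3}
$$

With $h=\mu-\lambda$ and $\alpha=t^Tf$, we have

$$
\xi=-\frac{\alpha}{h}\,v+(I-hR)^{-1}\Psi f .
$$

If $\alpha\ne0$, the rescaled pair $(\Delta,-h\xi/\alpha)$ extends continuously through $h=0$ with value $(0,v)$.

For the second family, take any $\xi\ne0$, let $g$ be the component of $H\xi$ orthogonal to $\xi$, and set

$$
\Delta=-\frac{WM\xi\,g^T}{\|WM\xi\|^2},\qquad \|\Delta\|_F=\frac{\|g\|}{\|WM\xi\|}\le\frac{\|(H-\lambda I)\xi\|}{\|WM\xi\|}. \tag{5.4}
$$

Let $v'$ be a unit eigenvector for the next eigenvalue $\lambda'=\lambda_k(H)$, so that $\|R\|=1/(\lambda'-\lambda)$.

*First bound.* Suppose that $\|\Psi f\|>1/\eta$. After a small change of $f$, we may assume that $\alpha\neq0$ and $v'^TM^TWf\ne0$. For $\lambda<\mu<\lambda'$, the vector in (5.3) satisfies $\|\xi\|\ge\|\Psi f\|$, so $\|\Delta\|_F<\eta$. As $\mu\to\lambda'$, we have $\Delta\to0$, and the direction of $\xi$ tends to an eigenvector for $\lambda'$. This contradicts the continuation argument.

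*Second bound.* Choose the sign of $v'$ so that $t^TWMv'\ge0$. Use (5.4) with $\xi=v\cos\theta+v'\sin\theta$, $0\le\theta\le\pi/2$. Then

$$
\|g\|=(\lambda'-\lambda)\sin\theta\cos\theta,\qquad \|WM\xi\|\ge\|t\|\cos\theta .
$$

Thus $\|\Delta\|_F\le(\lambda'-\lambda)/\|t\|$. The path ends at $(0,v')$, so this bound is at least $\eta$.

*Third bound.* For a unit vector $z\perp v$, use (5.4) with $\xi=v+\theta Rz$. Since $WM\xi=t+\theta\Psi^Tz$, the first bound gives

$$
\|\Delta\|_F\le\frac{|\theta|}{\|t\|-|\theta|/\eta}<\eta\qquad\text{for }|\theta|<\frac{\eta\|t\|}2 .
$$

So $e^Tv+\theta e^TRz$ has no zero in this interval. Maximizing over $z$ proves the bound.

*Fourth bound.* Use (5.3) with $\alpha\ne0$ and $|h|\le\eta|\alpha|/2$. Then $\|\Delta\|_F\le\eta/2$, and hence

$$
\alpha\,e^Tv-h\,e^T(I-hR)^{-1}\Psi f
$$

keeps the sign of $\alpha e^Tv$. The preceding bounds give $|h|\|R\|\le1/2$ and $|h|\|Re\|\le|e^Tv|$. Therefore

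$$
\big|e^T(I-hR)^{-1}\Psi f-e^T\Psi f\big|=\big|h\,e^TR(I-hR)^{-1}\Psi f\big|\le\frac{2|e^Tv|}{\eta}.
$$

Take $|h|=\eta|\alpha|/2$, with the sign for which $(h\,e^T\Psi f)(\alpha e^Tv)\ge0$. This yields $|e^T\Psi f|\le4|e^Tv|/\eta$. Unit vectors with $\alpha\neq0$ are dense, so (5.2) is proved.

In (5.1), the first term of $\dot v$ depends only on $\dot Mvv^T$, and the second only on $\dot M(I-vv^T)$. These two parts of $\dot M$ are orthogonal. For $\|\dot M\|_F=1$, (5.2) and the Cauchy–Schwarz inequality give $\|\dot v\|^2\le2/\eta^2$ and $(e^T\dot v/e^Tv)^2\le20/\eta^2$. Hence $\kappa(w)/\rho(w)\le\sqrt{22}/\eta$. ∎

For the rest of the section, assume that **every $k$-subset is a basis and that (A) holds**. Condition (C) is then automatic. Put $v_J=\xi_J/\|\xi_J\|$ and $c_{JK}=v_J^Tv_K$, and define

$$
\omega=\max\left\{\max_J\|(A_JQ_2)^{-1}\|,\ \ \max_{J\sim K}\frac{\|(M_J^\dagger)^Tv_K\|}{c_{JK}}\right\}, \tag{5.5}
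$$

where the second maximum is over ordered pairs. Note that $\|M_J^\dagger\|\le\|(A_JQ_2)^{-1}\|\le\omega$.

For a regular set $S$, write $Z=M_S^{-1}$ and $u_l=v_{S\setminus\{l\}}$. The $l$th column $z_l$ of $Z$ is parallel to $u_l$. Deleting this column gives a right inverse of $M_{S\setminus\{l\}}$, and projecting it onto $u_l^\perp$ gives the Moore–Penrose inverse. Hence

$$
\|(M_{S\setminus\{l\}}^\dagger)^Ty\|=\|Z^T(I-u_lu_l^T)y\|\qquad\text{for all }y. \tag{5.6}
$$

The following lemma controls the second-order change of an angle by the first-order quantity $\omega$, with no dimensional factor.

**Lemma 5.2.** *For all $J\sim K$, we have $\|M_J^\dagger\|\,\|M_K^\dagger\|\le4\omega^2c_{JK}$.*

*Proof.* The assertion is immediate if $c=c_{JK}\ge1/2$. Otherwise $S=J\cup K$ is regular. Write $v_J=u_j$, $v_K=u_i$ and $\nu_l=\|Z^Tu_l\|$. By (5.5) and (5.6),

$$
\nu_m\le(u_l^Tu_m)(\omega+\nu_l)\qquad(l\ne m).
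$$

Applying this to $(i,j)$ and $(j,i)$ gives $\nu_j\le c\omega/(1-c)\le2c\omega\le\omega$. It follows that $\nu_m\le2\omega\,u_j^Tu_m$ for every $m\in S$. Consequently,

$$
\|Z\|^4\le\|Z^TZ\|_F^2=\sum_m\|z_m\|^2\nu_m^2\le4\omega^2\sum_m(z_m^Tu_j)^2=4\omega^2\nu_j^2\le16\omega^4c^2 .
$$

By (5.6), both $\|M_J^\dagger\|$ and $\|M_K^\dagger\|$ are at most $\|Z\|$. ∎

**Theorem 5.3.** *Let $\ell=1$, let every $k$-subset be a basis, assume (A), and keep $[C\ \ d]$ fixed. Then*

$$
\frac\omega2\ \le\ \kappa_*\ \le\ \frac5{\eta_*}\ \le\ 25\,\omega . \tag{5.7}
$$

*In particular, $1/10\le\kappa_*\eta_*\le5$. If $\varepsilon=\|[\Delta A\ \ \Delta b]\|_F<\eta_*$, then for every $w>0$ the perturbed problem has a unique solution $\hat x(w)$, and*

$$
\|\hat x(w)-x(w)\|\le\rho(w)\left[\Big(1-\frac{\varepsilon}{\eta_*}\Big)^{-5}-1\right]. \tag{5.8}
$$

*Proof.* The middle inequality in (5.7) follows from Lemma 5.1.

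For the last inequality, let $\|\Delta\|_F\le1/(5\omega)$ be a perturbation of $M$. Every $k$-subset remains a basis along the segment from $M$ to $M+\Delta$. A null vector of $M_J+\Delta_J$ is

$$
v_J'=(I+M_J^\dagger\Delta_J)^{-1}v_J=v_J-M_J^\dagger f_J,\qquad f_J=\Delta_Jv_J',\qquad \|f_J\|\le\frac1{4\omega}.
$$

Continuity along the segment gives $e^Tv_J'>0$. For $J\sim K$, (5.5) and Lemma 5.2 yield

$$
v_J'^Tv_K'\ge c_{JK}-2\,\frac{\omega c_{JK}}{4\omega}-\frac{4\omega^2c_{JK}}{16\omega^2}=\frac{c_{JK}}4>0 .
$$

The perturbed data thus satisfy (C) and (A). By Theorem 3.4, they give a unique solution for every $w>0$. Hence $\eta_*\ge1/(5\omega)$.

For the first inequality, let $w$ tend to the indicator vector of $J$. The smallest eigenvalue is simple in the limit, so the derivative of the solution converges to

$$
\dot x=-Q_2(A_JQ_2)^{-1}\dot M_J\xi_J .
$$

This shows that $\kappa_*\ge\|(A_JQ_2)^{-1}\|$.

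Next let $J\sim K$ and $c=c_{JK}$. If $c=1$, the corresponding term in (5.5) vanishes. Otherwise $S=J\cup K$ is regular, and we write $v_J=u_j$, $v_K=u_i$. Let the weights outside $S$ tend to zero. Then let those in $J\cap K$ tend to infinity, with $w_i=\|z_i\|^2$ and $w_j=\|z_j\|^2$. The matrix $H^{-1}$ and its derivative converge to

$$
P=u_iu_i^T+u_ju_j^T,\qquad \dot P=-Z\dot M_SP-P\dot M_S^TZ^T .
$$

The nonzero eigenvalues of $P$ are $1+c$ and $1-c$. Their unit eigenvectors $v,v'$ satisfy $u_i=\alpha v+\beta v'$ and $u_j=\alpha v-\beta v'$, with $\alpha^2+\beta^2=1$. Therefore

$$
v'^T\dot v=-\frac{(1+c)\,v'^TZ\dot M_Sv+(1-c)\,v^TZ\dot M_Sv'}{2c}.
$$

By (5.1), the norm of this functional of $\dot M$ is at most $\kappa_*$. Since $v\perp v'$, this means that

$$
(1+c)^2\|Z^Tv'\|^2+(1-c)^2\|Z^Tv\|^2\le4c^2\kappa_*^2 .
$$

Now $u_i-cu_j=(1-c)\alpha v+(1+c)\beta v'$. By (5.6) and the Cauchy–Schwarz inequality, $\|(M_J^\dagger)^Tv_K\|\le2c\kappa_*$. Thus $\omega\le2\kappa_*$.

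Finally, fix $w$ and follow the data $[A\ \ b]+s[\Delta A\ \ \Delta b]$ for $0\le s\le1$. Their distance to ill-posedness is at least $\eta_*-s\varepsilon$. If $L(s)$ is the length of the solution path, Lemma 5.1 gives

$$
L'(s)\le\frac{5\varepsilon\,(\rho(w)+L(s))}{\eta_*-s\varepsilon}.
$$

Integration proves (5.8). ∎

**Remark 5.4.** The condition number in [13] also allows perturbations of $\widetilde C=[C\ \ d]$. Denote its absolute version by $\hat\kappa(w)$, and put $\widetilde A=[A\ \ b]$. To first order, a perturbation $\Delta\widetilde C$ replaces $\widetilde Q_2$ by the orthonormal basis $(I-\widetilde C^\dagger\Delta\widetilde C)\widetilde Q_2$. This adds $-\widetilde A\widetilde C^\dagger\Delta\widetilde C\widetilde Q_2$ to $M$ and moves the unit solution vector by a further amount of at most $\|\widetilde C^\dagger\|\|\Delta\widetilde C\|$. Hence

$$
\kappa(w)\le\hat\kappa(w)\le(1+\|\widetilde A\widetilde C^\dagger\|)\,\kappa(w)+\rho(w)^2\|\widetilde C^\dagger\| .
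$$

Under the assumptions of Theorem 5.3, $\hat\kappa(w)$ is therefore also bounded over all weights. We do not claim the two-sided estimate (5.7) for perturbed constraints.

## 6 Examples

The following examples have $p=0$ and are computed exactly.

**Example 6.1.** This example shows that adjacency cannot be omitted from (A). Let

$$
A=\begin{bmatrix}1&-2\\1&-3\\1&2\\1&3\end{bmatrix},\qquad b=\begin{bmatrix}-2\\-2\\2\\2\end{bmatrix}.
$$

The basic solutions are listed below.

| $J$ | 12 | 13 | 14 | 23 | 24 | 34 |
|---|---|---|---|---|---|---|
| $x_J^T$ | $(-2,0)$ | $(0,1)$ | $(-\frac25,\frac45)$ | $(\frac25,\frac45)$ | $(0,\frac23)$ | $(2,0)$ |

The smallest value of $1+x_J^Tx_K$ over adjacent pairs is $1/5$. For the nonadjacent pair $12,34$ it is $-3$, and no change of signs makes all six vectors $\xi_J$ pairwise acute. Nevertheless, Theorems 3.4 and 4.2 give $\delta_*=2\sqrt2/3$ and $\sup_w\|x(w)\|=2$. If $b$ is multiplied by any number larger than $\sqrt5/2$, some positive weighting has no TLS solution.

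**Example 6.2.** This example shows that both terms in (5.5) are needed. Let $A=[1;1]$ and $b=[s;-s]$ with $0<s<1$. Then $\delta_*=s$, the solutions fill the interval $(-s,s)$, and

$$
\omega=\max\left\{1,\ \frac{2s}{(1-s^2)\sqrt{1+s^2}}\right\}.
$$

The first term dominates for small $s$. As $s\to1$, the worst condition number grows like $1/(1-s)$, although the square subsystems stay well conditioned and the solutions stay bounded.

**Example 6.3.** This example shows that Theorem 5.3 needs nonsingular subsystems. Let $A=[1;0]$ and $b=0$. Conditions (C) and (A) hold, and $\kappa_*=1$. After an arbitrarily small nonzero change of $b_2$, the problem has no solution for large $w_2$. Hence $\eta_*=0$.

## 7 Conclusion and future work

For real data, uniform genericity of the weighted TLSE problem is decided by the consistency of square subsystems and the angles between adjacent basic solutions. For one right-hand side, the same information decides boundedness over all weights. In the uniformly generic case with nonsingular subsystems and exact constraints, adjacent pairs also determine the worst condition number and the distance to ill-posedness. The constants are independent of the dimensions, the weights, the size of the solution and the genericity gap.

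Condition (A) can fail for noisy data with nearly singular subsystems. Theorem 4.2 shows that a strict violation then produces a weighting with no solution, provided that $\ell=1$ and (C) holds. In such cases the weights must be restricted, and Theorem 3.5 applies.

Three questions remain open here. Our formulae enumerate all adjacent bases, which takes polynomial time only for fixed $n-p$, so cheaper estimates would be useful. For several right-hand sides, $\delta(w)<1$ is only sufficient for unique solvability, and we have no analogue of Theorems 4.2 and 5.3. Finally, Lemma 3.1 uses real symmetry, and complex data will need a different argument.
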